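\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{D_{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Why $\beta>1$ Helps Disentangle Linear Mixtures:\\ A Sharp Threshold for Sparse Sources and a Bias Cancellation for Weak Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent sources usually become dependent once their mixture is observed, yet the encoder of a Variational Autoencoder (VAE) treats them as conditionally independent. We prove that the hyperparameter of $\beta$-VAE can repair this mismatch. Our results concern global optima of the population objective, for linearly mixed i.i.d.\ sources, a linear decoder and a learned factorized prior. We first take Gaussian sources with spikes, in a limit where the spikes are rare and large, and any full-column-rank mixing matrix $A$ with no column orthogonal to all the others. Source recovery fails for $1\le\beta<1+\|A\|^2$, becomes perfect above this threshold, and decays to zero at very large $\beta$ along an explicit curve. We then take any non-Gaussian source law with six moments and a square, nearly orthogonal $A$ with unit columns. The decoder is biased for every $\beta\le1$, and its leading bias cancels at a finite $\beta^*>1$ that does not depend on $A$ and can be recognized without labels. For bounded sources and equal, small overlaps between the columns, some finite $\beta>1$ recovers $A$ exactly.
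\end{abstract}

\section{Introduction}

Many signals are superpositions of independent causes, and a representation that gives each cause its own unit is called disentangled. Sparse coding \cite{olshausen} and Independent Component Analysis \cite{comon} are classical ways of learning one. The Variational Autoencoder (VAE) \cite{kingma} is a more recent way. It often disentangles better when its Kullback-Leibler (KL) term is multiplied by a weight $\beta>1$, a method known as $\beta$-VAE \cite{higgins}.

We will work with the generative model
\begin{equation}\label{data}
x=As+\eta,\qquad \eta\sim\N(0,I_N),
\end{equation}
where $A\in\RR^{N\times k}$ has rank $k\ge2$ and the sources $s_1,\dots,s_k$ are i.i.d.\ and independent of $\eta$. Unless the columns of $A$ are orthogonal, the sources are dependent given $x$. The encoder of a VAE cannot express this dependence. Sikka, Zhong, Yin and Pehlevan \cite{sikka} singled out this incompatibility and asked whether a $\beta\neq1$ then helps to extract the independent factors. They argued, heuristically and numerically, for a finite optimal $\beta$. Their sources are Gaussian, so the data determine $A$ only up to a rotation, and their model cannot decide whether the factors themselves are recovered.

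Other work suggests a negative answer. Factorized encoders bias the learned columns toward orthogonality \cite{ilin,turner}, and the linear Gaussian VAE returns principal components \cite{lucas}. Theories of nonlinear VAEs rest on the same bias, and so explain disentangling for factors that act orthogonally \cite{rolinek,reizinger,allen}. St\"uhmer, Turner and Nowozin \cite{stuhmer} argue that $\beta>1$ only makes the bias stronger. Analyses of posterior collapse \cite{wang,vu} explain why performance falls at large $\beta$, but not why it first rises. We know of no earlier proof that raising $\beta$ recovers non-orthogonal factors that the VAE misses.

We give such a proof for global optima of the population objective, with a linear decoder and a learned factorized prior. Our contributions are these:
\begin{enumerate}
\item For Gaussian sources with increasingly rare, large spikes, and any $A$ with no column orthogonal to all the others, we find a sharp threshold for source recovery at $\beta=1+\|A\|^2$. We also compute the decay of performance at large $\beta$. At $\beta=1$ the model is well specified, yet every unit can be an equal mixture of all the sources.
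\item For any non-Gaussian source law with six moments, and a square, nearly orthogonal $A$ with unit columns, we compute the leading bias of the decoder. It changes sign at a finite $\beta^*>1$, which can be recognized from reconstruction errors alone.
\item If in addition the sources are bounded and all pairs of columns have the same small overlap, then at some finite $\beta>1$ every global optimum recovers $A$ exactly.
\end{enumerate}

Section \ref{setup} fixes the model, and Section \ref{general} gives general facts about optimal priors. Section \ref{results} states the main results, Section \ref{examples} evaluates them on examples, and Section \ref{discussion} concludes. The longer proofs are in the appendices.

\section{Variational Inference and $\beta$-VAE with a Learned Prior}\label{setup}

A \emph{model} consists of a decoder $\N(Dz,I_N)$ with $D\in\RR^{N\times k}$, a prior $p=p_1\otimes\dots\otimes p_k$, and an encoder $q(\cdot|x)=q_1(\cdot|x)\otimes\dots\otimes q_k(\cdot|x)$. The factors are arbitrary probability measures on $\RR$, and the encoder is any measurable function of $x$. Up to a constant, the negative $\beta$-VAE objective is
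\begin{equation}\label{loss}
F=\tfrac12\E|x-Dz|^2+\beta\sum_i\E\,\KL\big(q_i(\cdot|x)\,\|\,p_i\big),
\end{equation}
where $z\sim q(\cdot|x)$. It is minimized over $D$, $p$ and $q$. Rescaling a latent variable does not change its KL term, so we take the columns $d_i$ of $D$ to be unit vectors. By \emph{relabeling} we mean permuting the units and changing their signs.

The best prior $p_i$ is the law of $z_i$. With this choice, conditional independence turns the sum in \eqref{loss} into
\begin{equation}\label{tc}
\sum_i I(z_i;x)=I(z;x)+\TC(z),
\end{equation}
where the total correlation $\TC(z)$ is the KL divergence between the law of $z$ and the product of its marginals \cite{chen}.

The inference error of \cite{sikka} compares the encoder with the ground-truth posterior. It depends on the scale and order of the units, which are arbitrary here. We use instead
\begin{equation}
\mathrm{Score}=\max_{\pi}\frac1k\sum_i\corr(z_{\pi(i)},s_i)^2 ,
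\end{equation}
where $\pi$ ranges over permutations and undefined correlations count as zero. Table \ref{terms} collects the notation.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
\textbf{Term} & \textbf{Expression}\\ \hline
Columns of $A$; normalized mixing matrix & $a_i$; $\bar A=(a_1/|a_1|,\dots,a_k/|a_k|)$\\ \hline
Eigenvalues of $I_k+A^\top A$ & $1+\|A\|^2=\lambda_1\ge\dots\ge\lambda_k>1$\\ \hline
Corresponding unit eigenvectors & $v_1,\dots,v_k$\\ \hline
Encoder mean & $m=\E[z|x]$\\ \hline
Pseudoinverse of $D$ & $D^+$\\ \hline
\end{tabular}
\vskip 0.08in
\caption{Notation used throughout.}\label{terms}
\end{table}

\section{How $\beta$ Determines the Optimal Prior}\label{general}

Our proofs compare the data with a limit in which the problem splits into scalar problems. For a prior $p$ on $\RR$, put
\[
\Lambda_p(t)=\beta\log\int e^{(tz-z^2/2)/\beta}p(dz),\qquad p^t(dz)=e^{(tz-z^2/2-\Lambda_p(t))/\beta}p(dz).
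\]
By the Gibbs variational principle, $p^t$ is the best encoder of a scalar observation $t$, and its loss is $t^2/2-\Lambda_p(t)$. Its mean is $\psi_p(t)=\Lambda_p'(t)$ and its variance is $\beta\psi_p'(t)$. If $p$ is centered with variance at most $v$, then
\begin{equation}\label{growth}
-v/2\le\Lambda_p(t)\le t^2/2,\qquad |\Lambda_p^{(j)}(t)|=O\big((1+|t|)^j\big),\quad j=1,2,3,
\end{equation}
uniformly in $p$ and locally uniformly in $\beta$ (compare \cite{jiang}). The lower bound is Jensen's inequality. It implies $\int e^{(t-z)^2/2\beta}dp^t\le e^{(t^2+v)/2\beta}$, which bounds the moments of $p^t$ and hence its cumulants.

For a random vector $y$ and a measure $\nu$ of mass at most one, define
\[
\ell(\nu)=-\beta\,\E\log\int e^{-|y-u|^2/2\beta}\nu(du).
\]
In one dimension, $\ell(p)=\E[y^2/2-\Lambda_p(y)]$. Our first proposition is classical in mixture estimation and rate-distortion theory \cite{lindsay,rose}.

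\begin{proposition}\label{scalar}
Let $y$ be a centered scalar with finite variance and positive density. Then $\ell$ has a unique minimizer $p^*$. It depends continuously on $\beta$, and it is the only probability measure for which
\begin{equation}\label{kkt}
\Gamma(z):=\E\, e^{(yz-z^2/2-\Lambda_{p^*}(y))/\beta}\le1\quad\text{for all }z .
\end{equation}
Equality holds on the support of $p^*$. If $z$ is drawn from $(p^*)^y$, then $z\sim p^*$ and
\begin{equation}\label{moments}
\E[y-z\,|\,z]=0,\qquad \E[(y-z)^2\,|\,z]\le\beta .
\end{equation}
If a vector $y$ has independent coordinates of this kind in some orthonormal basis, the unique minimizer $\nu^*$ of $\ell$ is the product of the scalar minimizers.
\end{proposition}

\begin{proof}
A minimizer exists by vague compactness and Fatou's lemma. It has mass one, since otherwise normalizing would lower $\ell$. Differentiating toward a point mass gives \eqref{kkt}. A Laplace transform that is finite everywhere is smooth, so $\Gamma$ is smooth. Since $\int\Gamma\,dp^*=1$, we have $\Gamma=1$, $\Gamma'=0$ and $\Gamma''\le0$ on the support. These three facts say that $z\sim p^*$ and that \eqref{moments} holds.

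Conversely, \eqref{kkt} and Jensen's inequality give $\ell(\nu)-\ell(p^*)\ge-\beta\log\int\Gamma\,d\nu\ge0$. Equality forces $\nu$ and $p^*$ to have the same Gaussian convolution, so $\nu=p^*$. The same argument applies to vectors, with the product of the functions $\Gamma$. Continuity follows from uniqueness, because by Fatou's lemma a vague limit of minimizers is a minimizer.
\end{proof}

For $y\sim\N(0,\lambda)$, condition \eqref{kkt} holds with $p^*=\N(0,(\lambda-\beta)_+)$. The next proposition describes all models that approach the value $\ell(\nu^*)$.

\begin{proposition}\label{limit}
Let $y$ be a vector as in Proposition \ref{scalar}. Let $x_n\to y$ in law and $\beta_n\to\beta>0$. Take models for $x_n$ with $\limsup F_n\le\ell(\nu^*)$. Along a subsequence $D_n\to D$, and there are $c_n\in\RR^k$ such that $D_nc_n\to c$ and the priors, translated by $-c_n$, converge weakly to a product measure $p$. Moreover:
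\begin{enumerate}
\item[(i)] $c+Dz\sim\nu^*$ when $z\sim p$;
\item[(ii)] $d_i\perp d_j$ whenever $i\ne j$ and neither $p_i$ nor $p_j$ is a point mass.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{applimit}.
\end{proof}

We will also use the Darmois--Skitovich theorem \cite{comon}. If the $y_j$ are independent and $\sum\alpha_jy_j$ is independent of $\sum\alpha_j'y_j$, then each $y_j$ with $\alpha_j\alpha_j'\ne0$ is Gaussian or constant.

\section{Analytical Results}\label{results}

We treat two cases. In the first the mixing is arbitrary and the sources are sparse. In the second the source law is general and the mixing is weak.

\subsection{Sparse sources are recovered above a sharp threshold in $\beta$}

Fix $A$ and $\gamma>1/2$, and let
\begin{equation}\label{sparse}
s_i\sim(1-\rho)\,\N(0,1)+\rho\,\N(0,1+T^2),\qquad T=\rho^{-\gamma},\qquad L=\log(1/\rho).
\end{equation}
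This is the Gaussian model of \cite{sikka} with spikes added. As $\rho\to0$, the spikes are rare but carry most of the variance.

\begin{theorem}\label{threshold}
Let $\rho\to0$, and take any models with $F\le\inf F+o(\beta\rho L)$.
\begin{enumerate}
\item[(a)] Let $\beta\in[1,\lambda_1)$ be fixed. The columns of every limit point of $D$ include an orthonormal eigenbasis for the eigenvalues of $I_N+AA^\top$ that exceed $\beta$. If no column of $A$ is orthogonal to all the others, then $\limsup\mathrm{Score}<1$. If $\beta<\lambda_k$ and the $\lambda_i$ are distinct, then after relabeling $\corr(z_i,s_j)^2\to(v_i)_j^2$.
\item[(b)] Let $\liminf\beta>\lambda_1$ and $2\beta L/T^2\to\theta\in[0,\infty)$. After relabeling, $D\to\bar A$ and
\begin{equation}\label{curve}
\corr(z_i,s_j)^2\to\delta_{ij}\,\E\big[w^2\,\one\{|a_i|^2w^2>\theta\}\big],\qquad w\sim\N(0,1).
\end{equation}
In particular, $\mathrm{Score}\to1$ for every fixed $\beta>\lambda_1$.
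\item[(c)] If $\beta L/T^2\to\infty$, then $\mathrm{Score}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{appsparse}.
\end{proof}

The failure at $\beta=1$ is caused by conditional independence alone. With an unrestricted encoder, the objective at $\beta=1$ is the likelihood. Its maximizers give $Dz$, with $z\sim p$, the law of $As$. They therefore have $D=\bar A$ after relabeling, by the Darmois--Skitovich theorem.

The threshold comes from a competition between two parts of the data. The Gaussian part is present in every sample, and a factorized encoder describes it most cheaply along principal axes. The spikes occur one at a time. Each costs at least about $L$ nats for every unit it activates, so the spikes favor the true columns. Below $\lambda_1$ the first effect dominates. Above $\lambda_1$ the Gaussian part is no longer worth encoding, and only the second effect remains.

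The same non-monotonic behavior occurs with the usual Gaussian encoder, and even with the usual prior.

\begin{corollary}\label{standard}
Theorem \ref{threshold} remains true when the models and the infimum are taken in either of the following classes.
\begin{enumerate}
\item[(i)] The encoder is a diagonal Gaussian, and each $p_i$ is a mixture of two centered Gaussians.
\item[(ii)] The latent vector $\zeta$ has prior $\N(0,I_k)$ and a diagonal Gaussian encoder. The decoder mean is $Dz$, where $z_i=f_i(\zeta_i)$ and the scalar functions $f_i$ are learned. For this class, part (b) assumes in addition that $\beta=T^{2-o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{appstandard}.
\end{proof}

\subsection{For weak mixing, the bias of the decoder cancels at a finite $\beta>1$}

Now fix any centered source law that is neither Gaussian nor constant and has a finite sixth moment. Let $N=k$, and let $A$ have unit columns. Write
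\[
A^\top A=I+C,\qquad \varepsilon=\|C\|.
\]
No assumption is made on the signal-to-noise ratio.

Apply Proposition \ref{scalar} to one noisy source, $y=s_1+\eta_1$. With $\psi=\psi_{p^*}$, define
\begin{equation}
\kappa=\E\psi'(y),\qquad V=\beta\kappa,\qquad R=\E(y-\psi(y))^2,\qquad P=\int z^2\,dp^* .
\end{equation}
Here $R$ is the reconstruction error of the encoder mean, and $V$ is the error added by sampling. Put
\begin{equation}\label{BH}
B(\beta)=R-1-(1-1/\beta)V,\qquad H=(1-\kappa)P-\kappa(R-V).
\end{equation}
Let $\beta_c=\inf\{\beta:p^*=\delta_0\}$ be the collapse point, which may be infinite. By \eqref{moments}, $\beta_c\ge\E y^2>1$.

\begin{proposition}\label{sign}
For $0<\beta<\beta_c$, the prior $p^*$ is neither Gaussian nor a point mass, and $H>2\kappa V>0$. The function $B$ is continuous, is negative on $(0,1]$, and tends to $\Var(s_1)$ as $\beta\uparrow\beta_c$. Hence $B$ has a zero $\beta^*\in(1,\beta_c)$.
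\end{proposition}

\begin{proof}
See Appendix \ref{appsign}.
\end{proof}

The function $B$ governs the bias of the $k$-dimensional model.

\begin{theorem}\label{bias}
Let $\beta$ range over a compact subset of $(0,\beta_c)$. For small $\varepsilon$, global minimizers of $F$ exist. After relabeling, each of them has $D=A(I+M)$ with
\begin{equation}\label{law}
M=b(\beta)\,C+O(\varepsilon^2),\qquad b(\beta)=\frac{\kappa\,B(\beta)}{H+2\kappa V}.
\end{equation}
Each of them also satisfies
\begin{equation}\label{rule}
\widehat B:=\frac1k\E|x-Dm|^2-1-\frac{1-1/\beta}{k}\,\E|D(z-m)|^2=B(\beta)+O(\varepsilon).
\end{equation}
The constants depend only on $k$, the source law and the compact set.
\end{theorem}

\begin{proof}
See Appendix \ref{appbias}.
\end{proof}

The learned overlaps are $D^\top D-I=(1+2b)C+O(\varepsilon^2)$. For $\beta\le1$ we have $b<0$, so the columns are pushed toward orthogonality and the error is of order $\varepsilon$. Near collapse $b>0$, and the overlaps are exaggerated. At $\beta^*$ the error drops to $O(\varepsilon^2)$ for all $C$ at once. The statistic $\widehat B$ involves neither $A$ nor $s$, and the theorem gives $\|M\|=O(\varepsilon|\widehat B|+\varepsilon^2)$. In this model, $\beta$ can therefore be selected without labels, which is difficult in general \cite{locatello}.

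When the overlaps are equal, the whole bias can be cancelled. Equality is automatic for two sources.

\begin{theorem}\label{exact}
Suppose in addition that the sources are bounded and that $C_{ij}=c$ for all $i\neq j$. For every sufficiently small $c\ne0$ there is a $\beta\in(1,\beta_c)$ at which every global minimizer has $D=A$ after relabeling.
\end{theorem}

\begin{proof}
See Appendix \ref{appexact}.
\end{proof}

\section{Examples}\label{examples}

The tractable example of \cite{sikka} has $N=128$, $k=2$ and $A_{ij}=(1+\delta_{ij})/2$. Here $\lambda_1=66.25$, $\lambda_2=1.25$ and $v_{1,2}=(1,\pm1)/\sqrt2$. With the sources \eqref{sparse}, the limiting score of the VAE is $1/2$, and each unit is equally correlated with both sources. The limiting score is $1$ for every fixed $\beta>66.25$. More generally, if the $\lambda_i$ are distinct and the $v_i$ form a normalized Hadamard matrix, then raising $\beta$ takes the limiting score from $1/k$ to $1$.

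For weak mixing, $\beta^*$ sometimes has a closed form. Suppose that $s_1$ has an independent Gaussian summand carrying at least half of its variance. Let $J$ be the Fisher information of $y$. Then \eqref{closed} below, together with the bound $1/J\le\E y^2$, shows that $B$ vanishes at
\begin{equation}
\beta^*=\tfrac12\big(1+1/J\big).
\end{equation}
This value is of the order of the signal-to-noise ratio when that ratio is large.

\section{Discussion and Conclusion}\label{discussion}

We have shown, in two regimes, that $\beta>1$ helps to recover factors that are independent but conditionally dependent. For sparse sources, it removes from the code the part of the data that makes them conditionally dependent. For weak mixing, it introduces a second bias that cancels the bias of the factorized encoder. This confirms the finite optimum anticipated in \cite{sikka}, in models where the factors are identifiable. It also shows that the growth of the orthogonality bias with $\beta$, argued in \cite{stuhmer} for a fixed prior, is not a general rule once the prior is learned.

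The results have limits. They concern linear mixing and population optima, and they say nothing about training dynamics. We have not made the required smallness of $\rho$ or $\varepsilon$ explicit. Theorem \ref{threshold} describes both the encoder and the decoder, whereas Theorems \ref{bias} and \ref{exact} describe the decoder. In Theorem \ref{exact}, moving one latent variable moves exactly one true factor. The code itself remains correlated, however: \eqref{expand} gives $\E z_iz_j=\kappa^2(2\beta-1)c+O(c^2)$ for $i\ne j$.

\appendices

\section{Proof of Proposition \ref{limit}}\label{applimit}

Let $\varphi(x;c,D,p,\beta)$ be the infimum of $\frac12\E_q|x-c-Dz|^2+\beta\KL(q\|p)$ over product measures $q$. Measures at bounded divergence from a tight family are tight, weak limits of products are products, and both terms are lower semicontinuous. Hence the infimum is attained, and $\varphi\ge0$ is jointly lower semicontinuous. The Gibbs principle gives
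\begin{equation}\label{gibbs}
\varphi=-\beta\log\int e^{-|x-c-Dz|^2/2\beta}p(dz)+\beta\min_q\KL(q\|p_x),\qquad p_x(dz)\propto e^{-|x-c-Dz|^2/2\beta}p(dz).
\end{equation}

Couple the data so that $x_n\to y$ almost surely. Let $\nu_n$ be the image of the $n$th prior under $D_n$, and let $\nu$ be a vague limit point. Dropping the last term of \eqref{gibbs} and applying Fatou's lemma gives $\ell(\nu)\le\ell(\nu^*)$. Thus $\nu_n\to\nu^*$ weakly.

If a sequence of sums of independent vectors is tight, each summand is tight after translation, by Fubini's theorem. The columns are unit vectors, so the priors are tight once they are centered at their coordinatewise medians $c_n$. Then $D_nc_n$ is bounded. Passing to a subsequence proves (i).

Lower semicontinuity and Fatou's lemma now give $\E\varphi(y;c,D,p,\beta)\le\ell(\nu^*)$. By (i), the first term of \eqref{gibbs} already has this expectation. So $p_x$ is a product for some $x$. Its log-density with respect to $p$ is then almost everywhere a sum of functions of single coordinates. A mixed difference gives $(d_i\cdot d_j)(z_i-z_i')(z_j-z_j')=0$ almost surely for independent $z,z'\sim p$. This proves (ii). \hfill$\square$

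\section{Proofs for Sparse Sources}\label{appsparse}

Write $s=g+\xi$ with $\xi_i=\chi_iTw_i$, where $\chi_i\sim\mathrm{Bernoulli}(\rho)$ and $g_i,w_i\sim\N(0,1)$ are all independent. Then
\[
x=A\xi+n,\qquad n\sim\N(0,\Sigma),\qquad \Sigma=I_N+AA^\top,
\]
with $n$ independent of $\xi$. Note that $\E s_i^2\sim\rho T^2\to\infty$ and $\log T=\gamma L$. A Gaussian of fixed variance exceeds $L$ with probability smaller than every power of $\rho$. Such events therefore contribute negligibly to the upper bounds below.

\subsection{Below the threshold: part (a)}

We apply Proposition \ref{limit} with the limit vector $n$, for which $\nu^*=\N(0,(\Sigma-\beta I)_+)$. We first exhibit a good model. Let the columns of $D$ be the top $k$ eigenvectors of $\Sigma$, and put $y=D^\top x$. Let $p_i^\circ=\N(0,\lambda_i-\beta)$ if $\lambda_i>\beta$, and $p_i^\circ=\N(0,\rho)$ otherwise. Use the prior $(1-\rho)p_i^\circ+\rho\,\N(0,T^2)$. Encode by $(p_i^\circ)^{y_i}$ if $|y_i|\le L$, and by $\N(y_i,\beta)$ otherwise.

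The loss splits over coordinates. In the first case, coordinate $i$ costs at most $y_i^2/2-\Lambda_{p_i^\circ}(y_i)+O(\rho)=O(L^2)$. In the second it costs $O(L+y_i^2/T^2)$. Samples with a spike thus contribute $O(\rho L^2)$. The other $N-k$ directions have variance $1\le\beta$, so leaving them unencoded is optimal. Hence
\begin{equation}\label{uppera}
F\le\ell(\nu^*)+o(1)
\end{equation}
for this model, and so for the models of the theorem.

By Proposition \ref{limit}, the limiting columns whose priors are not point masses are orthonormal, and $\sum_i\Var(p_i)\,d_id_i^\top=(\Sigma-\beta I)_+$. This is the first claim.

Since $F=O(1)$, we have $\E|Dz-As|^2=O(1)=o(\E s_1^2)$. Suppose that the score tends to one along a subsequence. Let $\Delta$ be the diagonal matrix with entries $(\Var z_i/\Var s_i)^{1/2}$. After relabeling, taking covariances with $s$ gives $D\Delta(I+o(1))\to A$, so $D\to\bar A$. Some $a_j$ is then an eigenvector of $AA^\top$. Because $A$ is injective, the $j$th coordinate vector is an eigenvector of $A^\top A$. This means that $a_j$ is orthogonal to all the other columns, which proves the second claim.

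For the last claim, $D$ converges to the matrix of left singular vectors of $A$. The $i$th row of $D^+A$ then converges to a nonzero multiple of $v_i^\top$, and $\E|z-D^+As|^2=O(1)$.

\subsection{Above the threshold: two inequalities}

We use the Donsker--Varadhan inequality
\begin{equation}\label{dv}
I(Y;Y')\ge\E f(Y,Y')-\log\E_\otimes e^{f(Y,Y')},
\end{equation}
where $\E_\otimes$ refers to the product of the marginals. Let $E$ and $E'$ be events of probability $O(\rho L)$, determined by $Y$ and $Y'$ respectively. Taking $f=(L-2\log L)\one_{E\cap E'}$ gives
\begin{equation}\label{rare}
I(Y;Y')\ge(L-2\log L)\,\PP(E\cap E')-O(\rho).
\end{equation}

Next put $u=Dz$, $e=u-A\xi$ and $\Phi=F-\frac12\E|n|^2$. Apply \eqref{dv} conditionally on $\xi$, with $f=n\cdot e/\tau-\lambda_1|e|^2/(2\tau^2)$. This gives
\[
\E\,n\cdot e\le\tau I(z;n|\xi)+\frac{\lambda_1}{2\tau}\E|e|^2 .
\]
Choose $\tau=\sqrt{\lambda_1\beta}$ and set $\alpha=1-\sqrt{\lambda_1/\beta}$, which is bounded away from zero. Using \eqref{tc} and $I(z;x)=I(z;\xi)+I(z;n|\xi)$, we obtain
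\begin{equation}\label{key}
\Phi\ge\alpha\Big[\tfrac12\E|e|^2+\beta I(z;n|\xi)\Big]+\beta I(z;\xi)+\beta\,\TC(z).
\end{equation}

\subsection{Above the threshold: part (b)}

\emph{Step 1: a thresholding model.} Thresholding is a standard way to code sparse sources \cite{weidmann}. Take $D=\bar A$ and $y=\bar A^+x$, so that $y_i$ is $|a_i|\xi_i$ plus a Gaussian of fixed variance. Call unit $i$ active if $|y_i|>\sqrt\theta\,T+L$. Encode active units by $\N(y_i,\beta)$ and the others by $\N(0,\rho)$. Use the prior $(1-\rho)\N(0,\rho)+\rho\,\N(0,T^2)$.

The KL term of an inactive unit is $O(\rho)$. That of an active unit is at most $L+\log(T/\sqrt\beta)+(y_i^2+\beta)/(2T^2)$. Unit $i$ is active with probability $\rho\,\PP(|a_i|^2w^2>\theta)+o(\rho)$. Sampling adds $O(\beta\rho)$ to the loss.

Apart from negligible events, $m_i-|a_i|\xi_i$ vanishes unless $\chi_i=1$. Its second moment is
\[
\rho T^2\,\E\big[|a_i|^2w^2\,\one\{|a_i|^2w^2\le\theta\}\big]+o(\beta\rho L).
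\]
For $\theta=0$ this holds because a missed spike has size $O(L)$ and probability $O(\rho L/T)$. Products of two different errors contribute $O(\beta\rho^2L)$. The cross term with $n$ is $O(\rho\sqrt{\beta L})$ by the Cauchy--Schwarz inequality. So this model, and hence each model of the theorem, satisfies
\begin{equation}\label{upperb}
\Phi\le\beta\rho L\sum_i\mu_i+k\beta\rho\log\frac{T}{\sqrt\beta}+o(\beta\rho L),\qquad \mu_i=\E\min\Big(1,\frac{|a_i|^2w^2}{\theta}\Big),
\end{equation}
where $\mu_i=1$ if $\theta=0$. From now on we consider the models of the theorem. By \eqref{key} and \eqref{upperb},
\begin{equation}\label{apriori}
\E|e|^2=O(\beta\rho L),\qquad \E|u|^2=O(\rho T^2),\qquad \sum_iI(z_i;x)=O(\rho L).
\end{equation}

\emph{Step 2: the matching lower bound.} Independence of the spikes gives
\[
I(z;\xi)\ge\sum_iI(z;\xi_i)=\sum_i\big[I(z;\chi_i)+\rho\,I(z;w_i\,|\,\chi_i=1)\big].
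\]
Given $\chi_i=1$, the variable $(A^+u)_i/T$ estimates $w_i$ with mean squared error $O(\beta L/T^2)$. The rate-distortion bound for a Gaussian then gives $I(z;w_i|\chi_i=1)\ge\log(T/\sqrt\beta)-o(L)$.

Let $t=T/\sqrt L$. The event $U=\{|u|>t\}$ has probability $O(\rho L)$, so \eqref{rare} gives $I(z;\chi_i)\ge L\,\PP(U,\chi_i=1)-o(\rho L)$. Combining these bounds with \eqref{key} and \eqref{upperb},
\begin{equation}\label{match}
\frac\alpha2\E|e|^2+\beta L\sum_i\PP(U,\chi_i=1)+\beta\,\TC(z)\le\beta\rho L\Big(\sum_i\mu_i+o(1)\Big).
\end{equation}
Put $\xi_i^\theta=\xi_i\one\{|a_i|^2w_i^2>\theta\}$. We claim that
\begin{equation}\label{slack}
\TC(z)=o(\rho L),\qquad \E|u-A\xi^\theta|^2=o(\rho T^2).
\end{equation}

If $\theta=0$, the second statement is contained in \eqref{apriori}. It implies $\PP(U|\chi_i=1)\to1$, and \eqref{match} gives the first.

If $\theta>0$, then $\alpha\to1$ and $\beta L\sim\theta T^2/2$. Let $E_i$ be the event that only source $i$ spikes. On $E_i$ we have $e/T=u/T-a_iw_i$, and
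\begin{equation}\label{point}
|u/T-a_iw_i|^2+\theta\,\one_U\ \ge\ \min(|a_iw_i|^2,\theta)-2|a_iw_i|/\sqrt L .
\end{equation}
Multiplied by $T^2/2$ and integrated over the events $E_i$, this accounts for the whole right side of \eqref{match}. Three conclusions follow. First, $\TC(z)=o(\rho L)$. Second, the complement of $\bigcup E_i$ contributes $o(\rho T^2)$ to $\E|e|^2$. Third, the difference of the two sides of \eqref{point} tends to zero in conditional mean on $E_i$.

Since $|a_iw_i|^2\ne\theta$ almost surely, the third conclusion forces $(u-A\xi^\theta)/T\to0$ in conditional probability. The convergence also holds in mean square, because $|u/T-a_iw_i|^2$ is at most $\theta$ plus that difference. Samples with several spikes contribute $O(\rho^2T^2)$ to $\E|\xi|^2$. This proves \eqref{slack}.

\emph{Step 3: one unit per spike.} Let $z'$ be a conditionally independent copy of $z$ given $x$. The encoder factorizes and the columns are unit vectors, so
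\[
\E|z-z'|^2=2\,\E\big|u-\E[u|x]\big|^2=O(\rho T^2).
\]
The event $G=\{|z_i-z_i'|>t\}$ thus has probability $O(\rho L)$. Taking $f=-\one_G$ in \eqref{dv} gives
\[
\tfrac12\PP_\otimes(G)\le\PP(G)+I(z_i;z_i')\le\PP(G)+I(z_i;x)=O(\rho L).
\]
Hence there is a constant $c_i$ for which $U_i=\{|z_i-c_i|>t\}$ has probability $O(\rho L)$. With positive probability none of $U,U_1,\dots,U_k$ occurs, so $|Dc|\le(k+1)t$.

For $i\ne j$ we have $I(z_i;z_j)\le\TC(z)=o(\rho L)$. By \eqref{rare}, $\PP(U_i\cap U_j)=o(\rho)$. So outside an event of probability $o(\rho)$, the vector $u/T$ is within $o(1)$ of one of the lines $\RR d_j$.

On the other hand, the event that only source $i$ spikes and $|a_iw_i|>1+\sqrt\theta$ has probability of order $\rho$. On it, $u/T-a_iw_i\to0$ in conditional probability, by \eqref{slack}. Therefore each line $\RR a_i$ is approached by some line $\RR d_j$. The $k$ lines $\RR a_i$ are distinct, so $D\to\bar A$ after relabeling.

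Finally, $z=D^+u$ and \eqref{slack} give $\E(z_i-|a_i|\xi_i^\theta)^2=o(\rho T^2)$. Since $\E(s_i-\xi_i)^2=1=o(\rho T^2)$, formula \eqref{curve} follows.

\subsection{Collapse: part (c)}

The model with $z=0$ has $\Phi=O(\rho T^2)=o(\beta\rho L)$. By \eqref{key}, the models of the theorem have $I(z_i;x)=o(\rho L)$. If $z_i$ has finite positive variance, let $\tilde z$ be its standardized version. The event $E=\{|\tilde z|>(\rho L)^{-1/2}\}$ has probability at most $\rho L$, so \eqref{rare} gives $\PP(E|\chi_j=1)\to0$. Hence
\[
|\E\,\tilde zs_j|\le1+(\rho L)^{-1/2}\E|\xi_j|+(\E\,\xi_j^2\one_E)^{1/2}=o(\sqrt\rho\,T).
\]
Every correlation tends to zero, and Theorem \ref{threshold} is proved. \hfill$\square$

\subsection{Proof of Corollary \ref{standard}}\label{appstandard}

Near-optimality was used only through \eqref{uppera}, \eqref{upperb} and the bound on $\Phi$ in part (c). The models built for the first two belong to class (i). For the third, take both the prior and the encoder to be $\N(0,\rho I_k)$.

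A model of class (ii) induces a model for $z$ whose loss is no larger, by the data processing inequality. So it suffices to meet the three bounds within class (ii). For (c), take $f_i=0$ and let the encoder equal the prior. For the others, let $S_r(\zeta)=T\,\mathrm{sign}(\zeta)(|\zeta|-r)_+$, and keep $D$ and $y$ as above.

For (a), take $f_i(\zeta)=(\lambda_i-\beta)_+^{1/2}\zeta+S_{L^2}(\zeta)$. When $|y_i|\le L$, use the optimal Gaussian encoder for the linear part. Its mean is $O(L)$, so the effect of $S_{L^2}$ is negligible. Otherwise use $\N(f_i^{-1}(y_i),T^{-2})$, at a cost $O(L^4+y_i^2/T^2)$. This gives \eqref{uppera}.

For (b), take $f_i=S_r$ with $r^2=2\log(T^2/(\beta\rho))=(2+o(1))L$. Inactive units use $\N(0,1)$. They pay no KL term, and their output is centered with variance at most $T^2e^{-r^2/2}=\beta\rho$. Active units use $\N(r\,\mathrm{sign}(y_i)+y_i/T,\ \beta/T^2)$. They reproduce $y_i$ with mean squared error at most $\beta$, and their KL term is $(1+o(1))L+O(r|y_i|/T+y_i^2/T^2)$. This gives \eqref{upperb}. \hfill$\square$

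\section{Proofs for Weak Mixing}

\subsection{Proof of Proposition \ref{sign}}\label{appsign}

The prior $p^*$ is centered, so for $\beta<\beta_c$ it is not a point mass and $\kappa>0$. If it were a nondegenerate Gaussian, then $\Gamma\equiv1$. Uniqueness of Laplace transforms would give $y\sim p^**\N(0,\beta)$, and $s_1$ would be Gaussian. So $p^*$ is not Gaussian, and $\psi$ is not linear.

Write $r=y-\psi(y)$ and $Q=\E\psi(y)^2$. From \eqref{moments},
\begin{equation}\label{ident}
P=Q+V=\E\,y\psi,\qquad \E\,r\psi=V,\qquad \E y^2=P+V+R,\qquad R\le\beta(1-\kappa).
\end{equation}
The Cauchy--Schwarz inequality $V^2\le QR$ is strict because $\psi$ is not linear. Thus $(1-\kappa)Q>\beta\kappa^2$, and
\[
H\ge(1-\kappa)(Q+\beta\kappa)-\beta\kappa(1-2\kappa)=(1-\kappa)Q+\beta\kappa^2>2\kappa V .
\]
All these quantities are continuous in $\beta$, by Proposition \ref{scalar}, \eqref{growth} and dominated convergence.

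Suppose that the law of $y$ has the form $p*\N(0,\beta)$, as it does for every $\beta\le1$. Then $p$ satisfies \eqref{kkt}, so $p^*=p$. The residual $r$ is $-\beta$ times the logarithmic derivative of the density of $y$. With $J$ the Fisher information of $y$, we get
\begin{equation}\label{closed}
R=\beta^2J,\qquad \kappa=1-\beta J,\qquad B=\beta\big((2\beta-1)J-1\big).
\end{equation}
Positivity of $\kappa$ at $\beta=1$ gives $J<1$. So $B<0$ on $(0,1]$.

By \eqref{ident}, it remains to show that $P\to0$ as $\beta\uparrow\beta_c$. For finite $\beta_c$ this follows from continuity. If $\beta_c=\infty$, comparison with $\delta_0$ gives $I(y;z)\le\E y^2/(2\beta)\to0$. By Pinsker's inequality, $y$ and $z$ become independent in total variation. The law of $y$ is fixed, and $z$ is centered with $\E z^2\le\E y^2$. Truncating both variables therefore gives $P=\E\,yz\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{bias}}\label{appbias}

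Rotate the data so that $A=(I+C)^{1/2}$. From now on $y=s+\eta$ is a vector with independent coordinates.

\emph{Step 1: localization and existence.} Consider the model with $D=I$, priors $p^*$ and encoders $(p^*)^{x_i}$. We have $x=y+(A-I)s$ and $\E|x|^2=\E|y|^2$, and the diagonal of $A-I$ is $O(\varepsilon^2)$. Taylor's formula, \eqref{growth} and independence show that its loss is
\begin{equation}\label{test}
\sum_i\E\big[x_i^2/2-\Lambda_{p^*}(x_i)\big]=k\,\ell(p^*)+O(\varepsilon^2).
\end{equation}
So Proposition \ref{limit} applies to any sequence of models with $\varepsilon\to0$, convergent $\beta$, and $F-\inf F\to0$. The measure $\nu^*=(p^*)^{\otimes k}$ lies in no hyperplane, so the limit $D$ is invertible. Its inverse maps $\nu^*$ to a product measure. By Proposition \ref{sign} and the Darmois--Skitovich theorem, $D$ is a signed permutation. After relabeling, the decoders converge to $I$ and the priors converge to $\nu^*$.

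For fixed small $\varepsilon$, a minimizing sequence therefore eventually has well-conditioned decoders. Replace its priors by the laws of the $z_i$. These have bounded second moments, so they are tight. The lower semicontinuity shown in Appendix \ref{applimit}, with a measurable choice of the minimizing $q$, gives a global minimizer. For all minimizers, $\delta:=\varepsilon+\|M\|\to0$ uniformly as $\varepsilon\to0$.

\emph{Step 2: optimality conditions.} The columns are unit vectors, so $M_{ii}=O(\delta^2)$, and
\[
K:=D^\top D-I=C+M+M^\top+O(\delta^2)
\]
has zero diagonal. At a minimizer, $p_i$ is the law of $z_i$. Translations and rescalings of $z_i$ leave the KL terms unchanged, so least squares gives
\begin{equation}\label{normal}
\E z=0,\qquad \E\big[(D^{-1}x-z)z^\top\big]=0 .
\end{equation}
Thus \eqref{growth} holds uniformly for $\Lambda_i=\Lambda_{p_i}$. Put $\psi_i=\Lambda_i'$. Optimality of each $q_i$ gives, almost surely,
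\begin{equation}\label{fixed}
q_i(\cdot|x)=p_i^{t_i},\qquad m_i=\psi_i(t_i),\qquad t=D^\top x-Km .
\end{equation}
Substitution in \eqref{loss} yields
\begin{equation}\label{value}
F=\E\Big[\tfrac12|x|^2-\sum_i\Lambda_i(t_i)-\tfrac12m^\top Km\Big].
\end{equation}

Let $\omega=1+|s|+|\eta|$. Below, $\psi_i$ and $\psi_i'$ are evaluated at $y_i$, and $r_i=y_i-\psi_i$. From \eqref{growth} and \eqref{fixed} we get, in turn, $t=O(\omega)$, $t-y=O(\delta\omega)$ and $m_i-\psi_i=O(\delta\omega^3)$. In particular $\E\psi_i$ and $\E r_i$ are $O(\delta)$. Put $\Delta=-My-C\eta/2$. Since $t=D^{-1}x+K(D^{-1}x-m)$,
\begin{equation}\label{expand}
\begin{gathered}
D^{-1}x=y+\Delta+O(\delta^2\omega),\qquad t=y+\Delta+Kr+O(\delta^2\omega^3),\\
m_i=\psi_i+\psi_i'\,(\Delta+Kr)_i+O(\delta^2\omega^5).
\end{gathered}
\end{equation}
Every remainder below is integrable because $\E\omega^6<\infty$.

\emph{Step 3: the priors are close to $p^*$.} Expand \eqref{value} to first order. Apart from terms containing $M_{ii}$, each first-order term involves two different indices. By independence its mean is $O(\delta^2)$. So $F=\sum_i\ell(p_i)+O(\delta^2)$, and \eqref{test} gives $\ell(p_i)-\ell(p^*)=O(\delta^2)$ for each $i$.

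Put $f=(\Lambda_i-\Lambda_{p^*})/\beta$, evaluated at $y_i$. Then $\E f=O(\delta^2)$, and \eqref{kkt} gives $\E e^f\le1$. Hence $\E(e^f-1-f)=O(\delta^2)$, and so $\E\min(f^2,|f|)=O(\delta^2)$. Since $f=O(\omega^2)$,
\[
\E|f|\omega^2\le\big(\E f^2\one_{|f|\le1}\;\E\omega^4\big)^{1/2}+\big(\E|f|\one_{|f|>1}\;\E|f|\omega^4\big)^{1/2}=O(\delta).
\]
Gaussian integration by parts gives $\E f''=\E(\eta_i^2-1)f$ and $\E\,y_if'=\E(y_i\eta_i-1)f$. Therefore
\[
\E\psi_i'=\kappa+O(\delta),\qquad \E\,y_i\psi_i=P+O(\delta).
\]
The diagonal of \eqref{normal} gives $\E\,r_i\psi_i=\beta\,\E\psi_i'+O(\delta)=V+O(\delta)$. Then \eqref{ident} gives $\E r_i^2=R+O(\delta)$. Also $\E\,\eta_i\psi_i=\E\psi_i'$.

\emph{Step 4: the off-diagonal equations.} For $i\ne j$, conditional independence turns \eqref{normal} into $\E[(D^{-1}x-m)_j\,m_i]=0$. By \eqref{expand}, the left side equals
\[
\E\big[r_j\psi_i'(\Delta+Kr)_i\big]+\E\big[\psi_i(1-\psi_j')\Delta_j\big]-\E\big[\psi_i\psi_j'(Kr)_j\big]+O(\delta^2).
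\]
Terms involving a third index have mean $O(\delta^2)$. By Step 3, up to $O(\delta^2)$ the three expectations are
\[
\kappa\big[RK_{ij}-(R+V)M_{ij}-\tfrac12(1-\kappa)C_{ij}\big],\qquad -(1-\kappa)\big[PM_{ji}+\tfrac12\kappa C_{ij}\big],\qquad \kappa VK_{ij}.
\]
Inserting the expression for $K$, and using $B=R-V-1+\kappa$, we find
\begin{equation}\label{linear}
\E\big[(D^{-1}x-m)_j\,m_i\big]=\kappa B\,C_{ij}-2\kappa V M_{ij}-HM_{ji}+O(\delta^2).
\end{equation}
Since $H>2\kappa V>0$, the equations for $(i,j)$ and $(j,i)$ form a uniformly invertible system. Its solution is $M=bC+O(\delta^2)$. As $\delta\to0$, this implies $\delta=O(\varepsilon)$, and \eqref{law} follows. Finally, Step 3 gives $\E|x-Dm|^2=kR+O(\varepsilon)$ and $\E|D(z-m)|^2=kV+O(\varepsilon)$, which is \eqref{rule}. \hfill$\square$

\subsection{Proof of Theorem \ref{exact}}\label{appexact}

By Proposition \ref{sign}, choose $1<\beta_-<\beta_+<\beta_c$ with $B(\beta_-)<0<B(\beta_+)$. Let $\beta\in[\beta_-,\beta_+]$, and relabel all minimizers so that $D$ is near $I$. The bias has opposite signs at the two ends of the interval. We must show that the minimizer cannot jump over zero bias, and we do so by proving that it is unique.

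\emph{Step 1: the priors have boundedly many atoms.} We follow the zero-counting idea of \cite{polyanskiy}. With the other units held fixed, $p_i$ solves the scalar problem for the observation $t_i$. Let $\Gamma_i$ be the function in \eqref{kkt} for $t_i$ and $p_i$. Then $\Gamma_i=1$ on the support of $p_i$, since this necessary condition does not require a density.

The sources are bounded, so $|t_i|\le|\eta_i|+O(1)+O(|c||\eta|)$. Fix $\beta_1\in(1,\beta_-)$. For small $c$ we have $\E e^{t_i^2/2\beta_1}=O(1)$. By \eqref{growth}, $\Lambda_i$ is uniformly bounded below. Hence $\Gamma_i$ is entire, is uniformly bounded on each complex disc, and satisfies
\[
\Gamma_i(z)=O\big(e^{-(1-\beta_1/\beta)z^2/2\beta}\big),\qquad z\in\RR .
\]
So there is a constant $z_0$ with $\Gamma_i\le1/2$ for real $|z|\ge z_0$. Jensen's formula for $\Gamma_i-1$, centered at $z_0$, bounds the number of its zeros in $[-z_0,z_0]$. Thus $p_i$ is supported on at most $n_0$ points of $[-z_0,z_0]$, where $n_0$ and $z_0$ do not depend on $c$ or $\beta$.

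\emph{Step 2: uniqueness.} For all priors on $[-z_0,z_0]$ we have $0\le\psi_i'\le z_0^2/\beta$. For small $K$, \eqref{fixed} therefore has a unique solution, which is the optimal encoder. Then \eqref{value} defines a smooth function $F(D,p)$. We parametrize $D$ by its off-diagonal entries.

Suppose that there are two distinct minimizers along a sequence with $c\to0$ and $\beta$ convergent. Join them by a segment in $(D,p)$. Both endpoints minimize $F$, so its second derivative is nonpositive somewhere on the segment. Rescale the direction of the segment to $(E,\mu_1,\dots,\mu_k)$, with
\[
|E|+\sum_i\max_{l<2n_0}\Big|\int z^l\,d\mu_i\Big|=1 .
\]
This is possible because $\mu_i$ is a signed measure with at most $2n_0$ atoms, and so is determined by these moments. Newton interpolation at the atoms, a device used for mixtures in \cite{wu}, gives $|\int g\,d\mu_i|=O(\|g\|_{C^{2n_0}})$. Along a subsequence, $E$ converges and each $\mu_i$ converges weak-$*$ in the dual of $C^{2n_0}[-z_0,z_0]$. The limit, which we denote by the same letters, is nonzero.

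Put $g_t(z)=e^{(tz-z^2/2)/\beta}$. Differentiate \eqref{fixed} and \eqref{value} along the segment. The second derivative of the integrand is a continuous function of $x$, $\beta$, $D$, $E$, $t$ and the integrals of $z^lg_{t_i}$, $l\le3$, against $p_i$ and $\mu_i$. It is bounded by $e^{O(\omega)}$, which is integrable. On the whole segment $D\to I$ and $p_i\to p^*$. By dominated convergence, the second derivative of $F$ tends to the second variation at $c=0$, $D=I$, $p_i=p^*$, taken in the limiting direction.

This second variation has three blocks. At $c=0$ and $D=I$ we have $F=\sum_i\ell(p_i)$, which gives the block for the priors. The gradient in $D$ is $-\E[(x-Dz)z^\top]$. At $c=0$ and $D=I$ its $(j,i)$ entry, for $i\neq j$, is $-\E r_j\,\E\psi_i$. Both factors vanish at $p^*$, so the mixed block is zero. At $p_i=p^*$ the whole gradient vanishes by \eqref{moments}, and the calculation leading to \eqref{linear} gives its derivative in $D$. The second variation is therefore
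\[
\beta\sum_i\E\Big(\frac{\mu_i[g_{y_i}]}{p^*[g_{y_i}]}\Big)^2+\sum_{i<j}\big[H(E_{ij}^2+E_{ji}^2)+4\kappa VE_{ij}E_{ji}\big],
\]
where $\mu[g]$ denotes the action of $\mu$ on $g$. The second sum is positive unless $E=0$, because $H>2\kappa V$. The first is positive unless every $\mu_i=0$, because a compactly supported distribution is determined by its Laplace transform. This contradicts the nonpositivity above. So for small $c$ the minimizer is unique for every $\beta\in[\beta_-,\beta_+]$.

\emph{Step 3: the crossing.} Fix such a $c\ne0$. The minimizers lie in a compact set on which $F$ is jointly continuous in the model and in $\beta$. By uniqueness, $M$ is continuous in $\beta$. The problem is invariant under simultaneous permutations of the sources, the data coordinates and the units. Uniqueness then makes all off-diagonal entries of $M$ equal. By \eqref{law}, their common value is $b(\beta)c+O(c^2)$, which has opposite signs at $\beta_-$ and $\beta_+$. So it vanishes at some $\beta$ in between. There $M$ is diagonal and small. Since $A$ and $A(I+M)$ both have unit columns, $M=0$. \hfill$\square$

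\end{document}
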